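# Exploration in Metric State Spaces from Local Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric-$E^3$ algorithm of Kakade, Kearns and Langford explores a Markov decision process in time governed by a covering number, provided that $m$ nearby transitions suffice to *learn* each next-state distribution. We show that it is enough for them to yield *one draw* from it. Under this weaker assumption, an agent with $A$ actions that can return to its start state finds a near-optimal $T$-step policy after $\tilde O(mNT^2\ln A/\epsilon^2)$ actions, where $N$ is at most the covering number. The bound does not depend on the state space, even logarithmically, and it needs neither symmetry nor the triangle inequality. We prove that it is optimal up to logarithmic factors, and that no such guarantee is possible without resets.

## 1 Introduction, Motivation, and Background

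An agent in a very large Markov decision process (MDP) can explore efficiently only if experience in one place tells it something about other places. Kakade, Kearns and Langford [1] gave a general form of this idea. They assume that any $m$ transitions within distance $\alpha$ of a state-action pair determine its dynamics to accuracy $\alpha$. Their extension of the $E^3$ algorithm [2] takes about $TmN(\alpha)/\epsilon$ actions, where $N(\alpha)$ is a covering number and $\epsilon$ is at least of order $\alpha T$. It returns a policy whose loss is $\epsilon+O(\alpha T)$ plus the error of a planner.

When the dynamics are random, this assumption is expensive. The algorithm calls its model repeatedly on the same $m$ transitions, so those transitions must reveal a whole distribution in total variation. One coin of unknown bias already forces $m$ to be of order $T^2/\epsilon^2$. For real-valued noise of unknown form, no finite $m$ will do. Yet a *sample* is often easy to produce: one takes the disturbance seen at a nearby state and applies it to the state of interest.

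Later work avoids this difficulty by restricting the problem. The KWIK framework [3] keeps the demand for accurate distributions. Typed models meet that demand by assuming finitely many outcomes [4] or Gaussian noise [5]. Another line of work assumes that values are Lipschitz in the metric [6, 7, 8], which the ability to transfer transitions does not imply.

The closest results concern two settings in which a single transition supplies samples for other pairs. We state them for rewards averaged over the horizon. For finite MDPs with feedback graphs, Dann et al. [9] use $\tilde O(M/\epsilon^2+M\hat ST/\epsilon)$ episodes. Here $M$ is the size of a largest acyclic subgraph and $\hat S$ bounds the number of successor states. For MDPs driven by one observed noise source, Wan et al. [10] obtain a regret bound that corresponds to $\tilde O(r/\epsilon^2)$ episodes, where $r$ is an effective dimension of the noise (see also [11]). These bounds are strong when $\hat S$ or $r$ is small, but both quantities can be infinite when the covering number is one. For one-step problems, cross-learning methods remove the polynomial dependence on the number of contexts [12, 13].

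In this paper we determine, up to logarithmic factors, the cost of exploration when local *sampling* is all that is available. It is
$$\tilde\Theta\!\left(\frac{mNT^2\ln A}{\epsilon^2}\right)\ \text{actions},$$
with the same $O(\alpha T)$ modeling loss as in [1]. The upper bound holds for every $m$, for inexact samplers, and on arbitrary state spaces. To our knowledge, no polynomial bound was known in this generality. In the example of Section 2.1, with noise taking $b$ values, it improves on metric-$E^3$ by a factor of about $bT/(\epsilon\ln A)$, and it stays finite when $b$ is infinite. Unlike [1], we require resets and finitely many actions. Our lower bounds show that the weaker modeling assumption makes both necessary.

Several of our tools are known. We run exponential weights at every decision point [14], with the soft backup used in tree-form games [15], on fresh on-policy data [16]. Fixing a simulator's randomness goes back at least to [17]. Our importance weights combine waiting times [18] with random truncation [19], and our counting argument is of the kind used for directed feedback graphs [20]. The main new device is a *sieve*. It converts about $mN$ real episodes into a simulator that is nearly unbiased at every step, even against value functions computed from those same episodes.

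## 2 Definitions and Assumptions

The state space is any standard Borel space, all maps are measurable, and there are $A\ge2$ actions. We write $x=(s,a)$ for a state-action pair. Taking $x$ produces an *experience* $(x,s',R(s'),o)$. Here $s'\sim P(\cdot|x)$, the reward $R(s')$ lies in $[0,1]$, and $o$ is an optional sensor reading. Given the past, the law of $(s',o)$ depends only on $x$.

An *episode* consists of $T$ actions from a fixed state $s_0$. A *history* of depth $t$ is $z_t=(s_0,a_1,s_1,\dots,a_t,s_t)$, and a policy maps histories to distributions over actions. Its value is $V(\pi)=E\,\frac1T\sum_{t=1}^TR(s_t)$, and $V^*=\sup_\pi V(\pi)$.

The agent is given a distance $d$ on pairs, of which we require only $d(x,x)=0$. We say that $x'$ is *close to* $x$ if $d(x,x')\le\alpha$. A *packing* is a set in which no member is close to another. The agent is given an upper bound $N$ on the size of every packing.

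In [1], $d$ is symmetric and $N(\alpha)$ is the size of the largest minimal $\alpha$-cover. One may then take $N=N(\alpha)$, since every packing extends to a maximal packing, and a maximal packing is a minimal cover.

**Local Sampling Assumption.** The agent has a randomized algorithm *Model* with the following property. Fix a pair $x$ and pairs $x_1,\dots,x_m$ close to $x$, with repetitions allowed. Given $x$ and independent experiences at $x_1,\dots,x_m$, *Model* returns a state $\hat s$ and a reward $\hat R\in[0,1]$ such that
$$\|\mathrm{Law}(\hat s)-P(\cdot|x)\|_1\le\alpha,\qquad E|\hat R-R(\hat s)|\le\alpha .$$
The law and the expectation are taken over *both* the experiences and the coins of *Model*.

The analysis in [1] needs these inequalities to hold conditionally on the experiences. That is its Local Modeling Assumption, and it implies ours by averaging. Under our assumption, a second call to *Model* on the same data may simply repeat the first answer. We make no planning assumption.

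### 2.1 An Example

Consider a vehicle that travels over $N$ known types of terrain. Its next state is $f(s,a,w)$, where $f$ and the rewards are known but otherwise arbitrary. The disturbance $w$ is observed after each step. It has an unknown law that depends on the terrain. Let $d$ be zero between pairs on the same terrain and infinite otherwise.

Applying $f$ to one previously observed disturbance gives an exact sample. So Local Sampling holds with $m=1$ and $\alpha=0$, and our bound is $\tilde O(NT^2\ln A/\epsilon^2)$ for any kind of disturbance.

Now suppose $w$ takes $b\ge2$ values and $f$ is one-to-one in $w$. Local Modeling then requires $m=\Omega(b/\alpha^2)$, even if it is allowed to fail with constant probability [21]. The theorem of [1] needs $\alpha<\epsilon/(T+1)$, so its bound is at least of order $NbT^3/\epsilon^3$. If $w$ may have any law on the real line, that theorem does not apply.

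Larger values of $m$ arise naturally. If a sensor records $w$ only with probability $p$, independently of $w$, then $m=\lceil p^{-1}\ln(2/\alpha)\rceil$ suffices.

## 3 Metric-Replay

A planner that reuses a few samples can overfit them. Our algorithm therefore makes many small policy updates and gathers new episodes for each one. Two difficulties remain.

First, later steps of an episode may reveal the outcomes of earlier steps. Using only one transition from each episode would avoid this, but would waste a factor of $T$. Instead we read episodes *backward*: later simulated steps use earlier real steps.

Second, some simulated paths pass through rarely visited regions and need many episodes. We give each path a *price*, collect a random number of episodes, and weight the affordable paths by their prices.

For $\epsilon,\delta\in(0,1)$, set
$$\lambda=\lceil\log_2T\rceil+1,\qquad k=\lceil\log_2(16/\epsilon)\rceil,\qquad L=\lambda k,$$
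$$\kappa=\max\Big\{m,\Big\lceil6\ln\frac{16L(2T+1)}{\epsilon}\Big\rceil\Big\},\qquad C=8\kappa N\lambda,$$
$$n=\lceil144CL/\epsilon\rceil,\qquad J=\lceil16nT\ln A/\epsilon\rceil .$$

**The sieve.** A sieve has levels $\ell=1,\dots,L$. Level $\ell$ has a *width* $r_\ell$ and a list of pairs called *anchors*. The widths run through $2^{\lambda-1},\dots,2,1$. We call this a *sweep*, and it is repeated $k$ times.

A sequence $x_1,\dots,x_t$ is fed to the sieve one term at a time. Each term first *arrives* at level 1. Its *rank* at a level is the number of terms of the sequence that have arrived there so far, including itself. Level $\ell$ *serves* the term if its rank is at most $r_\ell$ and at least $\kappa$ anchors of that level are close to it. Otherwise the term moves to the next level. A term that leaves level $L$ is *unserved*.

A sequence *reaches* a level if one of its terms arrives there. The route of a term never depends on later terms.

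**Building the sieve.** Fix a policy $\pi$ and imagine an infinite stream of independent episodes of $\pi$. Once the earlier levels are built, build level $\ell$ as follows.

1. Continue reading the stream until $9C$ new episodes that reach level $\ell$ have been found. Let $\tau_\ell$ be the total number of episodes read so far, with $\tau_0=0$.
2. For each of the first $C$ of these, draw a rank uniformly from $\{1,\dots,r_\ell\}$. The pair of that episode that arrives with this rank becomes an anchor. If there is no such pair, the anchor is *blank* and is close to nothing.
3. The other $8C$ episodes are the *donors* of the level. Give each an independent *offset* $u$, uniform on $\{1,\dots,2r_\ell\}$.

If step 1 never ends, this level and all later ones have $\tau_\ell=\infty$ and no anchors. Finally, draw independent random seeds $\xi_1,\dots,\xi_T$.

**Replay.** A history $z$ of depth $t-1$ and an action $a$ determine a sequence of pairs $x_1,\dots,x_t$. Its *price* $\tau(z,a)$ is $\tau_\ell$ for the deepest level $\ell$ that it reaches, or $\infty$ if some term is unserved. Its *replayed outcome* $(\hat s,\hat R)=(\hat s(z,a),\hat R(z,a))$ is defined as follows.

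Suppose level $\ell$ serves $x_t$ with rank $i$. A donor of that level with offset $u$ *shows* the pair of its own that arrives at level $\ell$ with rank $u-i$, if there is one.

- If at least $m$ shown pairs are close to $x_t$, run *Model* with seed $\xi_t$ on $x_t$ and the experiences at the first $m$ of them.
- Otherwise the step is *starved*, and the outcome is $(s_0,0)$.

If $x_t$ is unserved, its outcome will not affect the algorithm. For the analysis only, we let it be an exact draw of the next state and its reward, generated from $\xi_t$.

**The update.** Draw an independent *budget* $B\in\{1,\dots,n\}$ with $\Pr(B\ge i)=1/i$. Define the weight and cost
$$W(z,a)=\begin{cases}\tau(z,a)&\text{if }\tau(z,a)\le B,\\0&\text{otherwise,}\end{cases}\qquad c(z,a)=\frac{1-\hat R(z,a)}T .$$
Let $F=0$ at depth $T$, and recursively let
$$G(z,a)=W(z,a)\,c(z,a)+F(z,a,\hat s(z,a)),\qquad F(z)=-n\ln\sum_a\pi(a|z)e^{-G(z,a)/n}.$$
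The updated policy is
$$\pi^+(a|z)=\pi(a|z)\,e^{(F(z)-G(z,a))/n}.\tag{1}$$

Prices never decrease when a history is extended, so $G(z,a)=0$ whenever $\tau(z,a)>B$. Hence $\pi^+$ depends only on the levels completed within the first $B$ episodes. Only those $B$ episodes are actually played.

**Algorithm Metric-Replay**

Input: $d$, *Model*, $m$, $\alpha$, $N$, $T$, $\epsilon$, $\delta$

Output: a policy

1. Let $\pi_1$ choose actions uniformly.
2. For $j=1,\dots,J$, draw a budget $B$, play $B$ episodes of $\pi_j$, and set $\pi_{j+1}=\pi_j^+$. Abandon the run if its episodes would exceed $4J(1+\ln n)$ in total.
3. If the run was not abandoned, keep $\pi_j$ as a candidate, for a uniformly random $j\le J$.
4. Perform steps 1–3 independently $Q=\lceil4\ln(2/\delta)\rceil$ times. Play each candidate for $\lceil8\epsilon^{-2}\ln(4Q/\delta)\rceil$ episodes and output the one with the highest mean reward. If there is no candidate, output $\pi_1$.

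A policy is stored as the list of episodes and random choices that define it.

## 4 Metric-Replay Analysis

We begin with the guarantees, and then give two results showing their limits. Write $\iota=\ln(2mNT/\epsilon)$.

**Theorem 4.1** *(Sample Complexity) Under the Local Sampling Assumption, with probability at least $1-\delta$, Metric-Replay outputs a policy $\pi$ with*
$$V(\pi)\ge V^*-\epsilon-\alpha(2T+5).$$
*The number of actions it takes is always*
$$O\!\left(\frac{mNT^2\,\iota^5\ln A+T\ln(2/\delta)}{\epsilon^2}\,\ln\frac2\delta\right).$$

**Theorem 4.2** *(Time Complexity) Each action of Metric-Replay, or of its output policy, can be chosen with at most $2(JA)^T$ replays. A replay uses at most one call to Model and $O(TLC)$ evaluations of $d$.*

Thus the running time is exponential in $T$ and independent of the number of states. The same holds for metric-$E^3$ when its planner is sparse sampling [22].

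**Theorem 4.3** *(Lower Bound) Let $A,N\ge2$, $m\ge1$, $T\ge18$, $0<\alpha<1$ and $0<\epsilon\le1/16$. There is a family of finite MDPs that satisfy the Local Sampling Assumption with a common Model, no sensor readings, and a common pseudometric with $N(\alpha)=N$, for which the following holds. If an algorithm takes at most $H$ actions and outputs an $\epsilon$-optimal policy with probability at least $2/3$ on every member, then*
$$H=\Omega\!\left(\min\left\{\frac{mNT^2\ln A}{\epsilon^2\ln(2/\alpha)},\ TA^{T/6}\right\}\right).$$
*This holds even if the algorithm may reset at any time.*

Take $\alpha$ of order $\epsilon/T$. Then Theorems 4.1 and 4.3 agree up to logarithmic factors once $T$ exceeds a constant multiple of $\ln(mN/\epsilon)$. Letting $A$ grow shows that no bound can hold for unrestricted action sets.

**Theorem 4.4** *(Resets Are Necessary) For all $H$ and $T$, there is a family of MDPs that satisfy the Local Sampling Assumption with a common Model, $A=2$, $d\equiv0$, $m=1$ and $\alpha=0$, for which the following holds. Suppose an algorithm follows one trajectory, halts within $H$ actions in a state $s$, and outputs a policy. Then on some member, the $T$-step value of this policy from $s$ is below the optimum by at least $2/5$ in expectation.*

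The upper bound rests on three lemmas about a single update of a fixed policy $\pi$. The first says that a typical episode of $\pi$ has a low price. It is the only place where $N$ is used. For a history $z_T$ of depth $T$, we write $\tau(z_T)=\tau(z_{T-1},a_T)$.

**Lemma 4.5** *(Exploration Bound) If $z_T$ is an episode of $\pi$ independent of the sieve, then*
$$E\min\{\tau(z_T)/n,\,1\}\le 9CL/n+2^{-k}.$$

**Proof.** Call $z_T$ the test episode. Condition on the levels before $\ell$, and let $p_\ell$ be the probability that an episode reaches level $\ell$. If $p_\ell=0$, the test episode almost surely does not reach it. Otherwise $\tau_\ell-\tau_{\ell-1}$ has mean $9C/p_\ell$ and is independent of the test episode. In either case,
$$E\big[\tau_\ell-\tau_{\ell-1}\,;\ z_T\text{ reaches level }\ell\big]\le9C .$$
Summing over $\ell$ gives $E[\tau(z_T);\text{ all terms are served}]\le9CL$. It remains to show that some term is unserved with probability at most $2^{-k}$.

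Condition again on the levels before $\ell$, and also on the test episode reaching level $\ell$. Draw from it a pair $X_0$, possibly blank, by the rule used for anchors. Then $X_0$ and the anchors $X_1,\dots,X_C$ are independent and identically distributed. Call an index $i$ *lonely* if $X_i$ is not blank and fewer than $\kappa$ other indices $j$ have $X_j$ close to $X_i$.

On the lonely indices, draw an arc from $i$ to $j\ne i$ when $X_j$ is close to $X_i$. All out-degrees are at most $\kappa-1$, so every subgraph has a vertex of total degree at most $2\kappa-2$. The graph can therefore be properly colored with $2\kappa-1$ colors. Equal pairs are close, so the pairs in one color class are distinct and form a packing. Hence there are at most $2\kappa N$ lonely indices. By symmetry,
$$\Pr(0\text{ is lonely})\le 2\kappa N/C=1/(4\lambda).$$

Let $Y$ count the terms of the test episode that arrive at level $\ell$ with rank at most $r_\ell$ and are not served there. Then $EY=r_\ell\Pr(0\text{ is lonely})$. Say the level *fails* if $Y>r_\ell/2$. By Markov's inequality, this has conditional probability at most $1/(2\lambda)$.

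At most $T\le2^{\lambda-1}$ terms enter a sweep. If no level of the sweep fails, then by induction at most $r$ terms arrive at the level of width $r$, and at most $r/2$ leave it. In particular, none leaves the level of width 1. A union bound over the $\lambda$ levels shows that the probability of leaving a sweep is at most half the probability of entering it. There are $k$ sweeps. ∎

The next lemma replaces the usual simulation lemma. It says that a replayed outcome behaves like a real one when tested against anything computed from later replays. Let
$$\gamma=\alpha/2+Le^{-\kappa/6}.$$

**Lemma 4.6** *(Fresh Samples) Fix a history $z$ and an action $a$. Let $x$ be the last pair of $(z,a)$ and let $(\hat s,\hat R)$ be its replayed outcome. Let $f$ be a random function on states, with values in a fixed interval of length $b$. Suppose $f$ is determined by the prices of all sequences and the replayed outcomes of the proper extensions of $(z,a)$. Then*
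$$\Big|Ef(\hat s)-E\!\int f\,dP(\cdot|x)\Big|\le b\gamma,\qquad\Big|E\hat R-\int R\,dP(\cdot|x)\Big|\le\alpha+\gamma .$$

**Proof.** We first bound the probability of starvation. Condition on the levels before $\ell$. These decide whether $x$ arrives at level $\ell$, and with what rank $i$. Starvation at this level is possible only if it arrives, $i\le r_\ell$, and $p_\ell>0$, so assume all three.

Let $\nu$ be the probability that a given anchor is close to $x$. The rank $u-i$ equals each of $1,\dots,r_\ell$ with probability $1/(2r_\ell)$. So each donor independently shows a close pair with probability at least $\nu/2$. We apply the Chernoff bound in two cases.

- If $C\nu\le\kappa/2$, then $\kappa$ or more anchors are close with probability at most $e^{-\kappa/6}$.
- If $C\nu>\kappa/2$, the expected number of close shown pairs exceeds $2\kappa$. There are fewer than $\kappa$ of them with probability at most $e^{-\kappa/4}$.

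Since $\kappa\ge m$, summing over levels shows that the step is starved with probability at most $Le^{-\kappa/6}$.

Now let $z$ have depth $t-1$. Reveal all the $\tau_\ell$, all anchors and offsets, and all seeds except $\xi_t$. This determines every route and price. The construction inspects a donor only to check that it reaches its level. So, given this information, the donors are independent, and each is an episode conditioned on reaching its level.

If $x$ is unserved, reveal all donors. Then $f$ is determined and the outcome is an exact independent draw, so this case contributes no error.

Otherwise, let level $\ell$ serve $x$ with rank $i$. Reveal the donors of all other levels. Reveal each donor of level $\ell$ with $u-i\ge1$ up to the moment when it selects its arrival of rank $u-i$, including that pair but not its outcome. If that moment never comes, reveal the whole donor. Let $\mathcal G$ denote everything revealed. It has two properties.

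First, $\mathcal G$ determines $f$. In an extension of $(z,a)$, any later term uses a later seed. If such a term is served by level $\ell$, it has a rank $i'>i$. It is then shown arrivals of rank $u-i'<u-i$, whose experiences have been revealed in full.

Second, $\mathcal G$ determines the pairs shown to $x$, and given $\mathcal G$ their experiences are independent and have the true laws. Indeed, they lie in different donors, and each donor was cut at a stopping time. At that time the donor has already reached level $\ell$, so conditioning on reaching the level does not bias the next outcome.

Thus $\mathcal G$ determines whether the step is starved. If it is not, the Local Sampling Assumption applies conditionally on $\mathcal G$. The conditional errors are then at most $b\alpha/2$ for $f$ and $\alpha+\alpha/2$ for the reward. If the step is starved, they are at most $b$ and $1$. Taking expectations completes the proof. ∎

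The last lemma shows that an update moves $\pi$ toward every policy that is noticeably better, including policies that visit regions $\pi$ has never seen.

**Lemma 4.7** *(Progress) Suppose $\pi$ gives every action positive probability. Let $z_T$ be an episode of any policy $\rho$, independent of the update. Then*
$$n\,E\sum_{t=1}^T\ln\frac{\pi^+(a_t|z_{t-1})}{\pi(a_t|z_{t-1})}\ \ge\ V(\rho)-V(\pi)-\frac{9CL}n-2^{-k}-2\alpha-(2T+1)\gamma .$$

**Proof.** Write $E_B$ for expectation over the budget alone. Prices and replayed outcomes do not depend on $B$. If $\tau\le n$, then $E_BW=1$ and $E_BW^2=\tau$. If $\tau>n$, then $W=0$. Put
$$\bar c(x)=\frac1T\Big(1-\int R\,dP(\cdot|x)\Big),\qquad\Delta=\alpha+\frac{T+1}2\gamma .$$
We compare $EF(s_0)$ first with the cost of $\rho$ and then with the cost of $\pi$.

*Comparison with $\rho$.* By induction and Jensen's inequality, $0\le F(z)\le\sum_a\pi(a|z)G(z,a)$. It follows by backward induction that $E_BF(z)\in[0,(T-t)/T]$ at depth $t$.

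Fix $z$ of depth $t-1$ and an action $a$, with last pair $x$. Lemma 4.6 applies to $f(s')=E_BF(z,a,s')$. Together with $E_BW\le1$, it gives
$$EG(z,a)\le\bar c(x)+\int EF(z,a,s')\,P(ds'|x)+\frac{\alpha+\gamma}T+\frac{T-t}T\gamma .$$
The last two terms sum over $t$ to $\Delta$. By (1), the left side of the lemma equals $E\sum_t[F(z_{t-1})-G(z_{t-1},a_t)]$. Substituting the bound above and telescoping along the episode of $\rho$, we obtain
$$n\,E\sum_t\ln\frac{\pi^+(a_t|z_{t-1})}{\pi(a_t|z_{t-1})}\ge EF(s_0)-(1-V(\rho))-\Delta .\tag{2}$$

*Comparison with $\pi$.* Let $\hat E$ denote expectation over a path from $s_0$ whose actions are drawn from $\pi$ and whose transitions are replayed. Let $W_t,c_t,\tau^{(t)}$ be its weights, costs and prices, and put $X=\sum_tW_tc_t$. Unrolling the recursion for $F$ gives $e^{-F(s_0)/n}=\hat Ee^{-X/n}$. Since $-\ln y\ge1-y$, and $1-e^{-y}\ge y-y^2/2$ for $y\ge0$,
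$$F(s_0)\ge\hat E\big[X-X^2/(2n)\big].$$
As $0\le c_t\le1/T$, we have $X^2\le\frac1T\sum_tW_t^2$. Therefore
$$E_BF(s_0)\ \ge\ \hat E\sum_{t:\,\tau^{(t)}\le n}\Big(c_t-\frac{\tau^{(t)}}{2nT}\Big)\ \ge\ \hat E\Big[\sum_tc_t-\min\{\tau^{(T)}/n,1\}\Big].$$

The right side equals $U(s_0)$, where $U(z)=-\min\{\tau(z)/n,1\}$ at depth $T$ and
$$U(z)=\sum_a\pi(a|z)\big[c(z,a)+U(z,a,\hat s(z,a))\big]$$
at smaller depths. At depth $t$, $U$ lies in $[-1,(T-t)/T]$. For $z$ of depth $t-1$ ending in $s$, Lemma 4.6 with $f=U(z,a,\cdot)$ gives
$$EU(z)\ge\sum_a\pi(a|z)\Big[\bar c(s,a)+\int EU(z,a,s')\,P(ds'|s,a)\Big]-\frac{\alpha+\gamma}T-\Big(1+\frac{T-t}T\Big)\gamma .$$
Unroll this inequality along a real episode of $\pi$ that is independent of the sieve, and apply Lemma 4.5 to the terminal term. The result is
$$EF(s_0)\ge EU(s_0)\ge1-V(\pi)-9CL/n-2^{-k}-\Delta-T\gamma .\tag{3}$$
Combining (2) and (3) proves the lemma. ∎

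We can now prove the four theorems.

**Proof of 4.1.** Consider one run, and ignore the rule for abandoning it. Fix a policy $\rho$. Apply Lemma 4.7 to each $\pi_j$, conditionally on the earlier updates, and sum over $j$. The logarithms telescope. Since $\pi_{J+1}\le1$ and $\pi_1=1/A$, their total is at most $T\ln A$. Taking the supremum over $\rho$,
$$V^*-\frac1J\sum_{j=1}^JEV(\pi_j)\le\frac{nT\ln A}J+\frac{9CL}n+2^{-k}+(2T+1)Le^{-\kappa/6}+\alpha\Big(T+\frac52\Big).$$
Each of the first four terms is at most $\epsilon/16$.

The loss $V^*-V(\pi_j)$ is nonnegative. By Markov's inequality, the candidate has loss at most $\epsilon/2+\alpha(2T+5)$ with probability at least $1/2$. Also $EB\le1+\ln n$, so the run is abandoned with probability at most $1/4$. Each run thus yields such a candidate with probability at least $1/4$. All $Q$ runs fail to do so with probability at most $\delta/2$.

By Hoeffding's inequality, with probability at least $1-\delta/2$ all the estimates in step 4 are accurate to within $\epsilon/4$. The selection then loses at most another $\epsilon/2$, which gives the stated guarantee.

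Finally, $\lambda,k=O(\iota)$ and $\kappa=O(m\iota)$. Hence $n=O(mN\iota^4/\epsilon)$, and a run uses $O(mNT\iota^5\ln A/\epsilon^2)$ episodes. Testing a candidate uses $O(\ln(2/\delta)/\epsilon^2)$ episodes. Multiplying by $QT$ gives the number of actions. ∎

**Proof of 4.2.** Let $F_j,G_j$ be the functions in the $j$-th update of a run. Consider a procedure that takes a history $z$ and returns $\pi_j(\cdot|z)$ and $F_j(z)$ for all $j\le J$. For each $j$ and $a$, it replays $(z,a)$ in the $j$-th sieve and calls itself on the resulting history. It skips the call when the price exceeds the budget. This gives every $G_j(z,a)$, and the required values then follow in order of increasing $j$.

The recursion has depth at most $T$ and branching factor $JA\ge2$, so it makes at most $2(JA)^T$ replays. A replay compares at most $T$ terms with $LC$ anchors, and one term with $8C$ shown pairs. ∎

**Proof of 4.3.** Let $h=\lfloor T/2\rfloor$, $D=A^{h-1}$, $\theta=8\epsilon$ and $p=\min\{1,\ln(2/\alpha)/m\}$. Note that $D\ge256$ and $D\ge A^{T/3}$.

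*The family.* The first action leads to a uniformly random context $g\in\{1,\dots,N-1\}$. The next $h-1$ actions spell one of $D$ words $w$, and the state records $g$ and $w$. The following action causes a *flip*, in which one independent coin is tossed for every word. The coin of a hidden word $w_g^*$ has mean $1/2+\theta$, and the others are fair.

The next state records the coin of $w$. Independently, with probability $p$, it also records all the other coins. This state is absorbing and its reward is the coin of $w$. All earlier rewards are zero.

Put the flips of each context in one class, and all other pairs in one more class. Let $d$ be 0 within a class and 1 between classes. Then $N(\alpha)=N$.

Only the flips have unknown dynamics. To simulate a flip, *Model* takes the first full vector of coins among its $m$ experiences, and makes its own decision whether to record all of it. This is exact unless there is no such vector, which has probability $(1-p)^m\le\alpha/2$. In that case *Model* returns a fixed state. It always reports the known reward of the state it returns. So the Local Sampling Assumption holds.

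*The bound.* Draw the hidden words independently and uniformly. The algorithm makes at most $K=\lfloor H/(h+1)\rfloor$ flips. Afterward, draw a word $\hat w_g$ from its output policy in each context. The loss of that policy is at least $\theta/2=4\epsilon$ times the probability that $\hat w_g\ne w_g^*$, averaged over $g$. So overall, $\hat w_g=w_g^*$ with average probability at least $\frac23\cdot\frac34=\frac12$.

Let $\mathbb P_{g,w}$ be the law of the experiment given $w_g^*=w$. Let $\mathbb P_{g,0}$ be its law when all coins of context $g$ are made fair. Let $\mathcal E_{g,w}$ be the event that the algorithm ever flips at $(g,w)$, or that $\hat w_g=w$. Averaged over $g$ and $w$, this event has probability $y\ge1/2$ under $\mathbb P_{g,w}$, and probability $y_0\le(K+1)/D$ under $\mathbb P_{g,0}$.

Stop the experiment just before the outcome of the first flip at $(g,w)$, if there is one. The stopped record determines $\mathcal E_{g,w}$. Within it, the two laws differ only at flips in context $g$ with other words. Each such flip contributes at most $p\,\mathrm{kl}(\frac12+\theta\,\|\,\frac12)\le4p\theta^2$ to the relative entropy, where $\mathrm{kl}$ is binary relative entropy. Averaged over $g$ and $w$, the expected number of these flips under $\mathbb P_{g,w}$ is at most $K/(N-1)$. The chain rule, data processing and convexity give
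$$\frac{4p\theta^2K}{N-1}\ge\mathrm{kl}(y\,\|\,y_0)\ge y\ln\frac1{y_0}-\ln2 .$$
If $K+1\le\sqrt D$, the right side is at least $\frac14\ln D-\ln2\ge\frac18\ln D$. In that case $K\ge(N-1)\ln D/(32p\theta^2)$. Otherwise $K\ge\frac12A^{T/6}$. Since $H\ge KT/2$, the theorem follows. ∎

**Proof of 4.4.** We use Shamir's secret sharing [23]. Elder [24] used related codes to obstruct adaptive data analysis.

Let $K=H+T$, and take a field whose order $q$ is a power of two with $q-1\ge10K^2$. Fix a map $\chi$ from the field to $\{0,1\}$ that takes each value equally often. A member of the family is given by polynomials $f_1,\dots,f_K$ with $\deg f_i<i$. Each step generates a disturbance $(v,f_1(v),\dots,f_K(v))$, where the *tag* $v$ is an independent uniform nonzero field element.

The state is the list of all actions and disturbances so far. *Model* takes the newest disturbance in its one experience and appends it, with the queried action, to the queried state. This is an exact sample.

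A list of length $1\le i\le K$ with distinct tags contains $i$ evaluations of $f_i$, and so determines $f_i(0)$ by interpolation. Its reward is 1 if the $i$-th action equals $\chi$ of this interpolated value. All other rewards are zero. The reward is thus the same function of the state for every member.

Choose the polynomials independently and uniformly. Run the algorithm, and then its output policy for $T$ more steps. When the $i$-th action is chosen, at most $i-1$ values of $f_i$ have been seen, all at nonzero points. So $f_i(0)$ is conditionally uniform, and the expected reward of the step is at most $1/2$. The expected value of the output policy is therefore at most $1/2$.

The policy that plays $\chi(f_i(0))$ at step $i$ earns 1 at every step, unless two of the first $K$ tags coincide. That has probability at most $1/20$. The expected gap is at least $9/20$ on average over the family, and hence for some member. ∎

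## 5 Discussion

Theorem 4.1 shows that exploration in a metric space does not require density estimation. One transferable sample is enough. The number of states, the number of successors and the dimension of the noise are all replaced by $T\ln A$, the length of a description of one sequence of actions. Theorem 4.3 shows that this factor is necessary.

The result does not dominate metric-$E^3$ everywhere. When the conditional assumption of [1] holds with the same $m$, as it may for deterministic dynamics, the bound of [1] is smaller by about $T\ln A/\epsilon$. That algorithm also needs neither resets nor a known bound on $N$. The gain here comes when sampling is much cheaper than learning, as in Section 2.1.

We have not optimized the logarithmic factors, and two further questions are left open. One is whether the optimal sample complexity can be reached with polynomially many calls to a black-box planner. The other concerns the single-trajectory setting. The proof of Theorem 4.4 uses states that remember all past experience, and we do not know the exact cost of exploration without resets when that memory is bounded.
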